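\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\begin{center}{\large\bf
The Exact Range of Truncation Parameters for Hermite Sieve Estimation of a Treatment Effect}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yu, Zhou and Cai (2022) estimate a treatment effect by fitting two single-index models, each with $k$ Hermite polynomials under a norm constraint, and regressing one residual on the other. For links with $m$ derivatives, they state asymptotic normality when $n^{1/m}\ll k\ll n$. We determine the exact range. We assume a fixed number of covariates, index densities comparable to the normal density, homoscedastic sub-Gaussian errors and a propensity logit of at most linear growth. Among divergent sequences $k\le n^{2-\eta}$, the stated limit holds throughout this model if and only if $n^{1/(2m)}\lesssim k\ll n/\log n$. Hence the smoothness requirement can be halved, whereas the condition $k/n\to0$ is insufficient. The upper boundary comes from an exact formula for the overfitting bias. For normal covariates, orthogonal indices, nonconstant links and a bounded Lipschitz logit, this bias is $-2\alpha\{k\log(n^2/k)\}^{1/2}/(\pi n)$, where $\alpha$ is the treatment effect. We also show that both link estimators are inconsistent in the weighted $L^2$ norm over the whole range $n^{1/m}\ll k\ll n$.
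\end{abstract}

\noindent{\bf Keywords}: Hermite polynomials, Overfitting bias, Propensity score, Sieve method, Single-index model

\noindent{\bf MR Subject Classification} 62G08, 62G20, 62F12

\section{Introduction}
Estimating a treatment effect from observational data requires adjustment for covariates that influence both the treatment and the outcome. In the partially linear model, Robinson (1988) adjusts by regressing the outcome residual on the treatment residual. Yu, Zhou and Cai (2022) obtain these residuals from two single-index models. As in Dong, Gao and Peng (2019), each link is expanded in $k$ Hermite polynomials, so neither the link nor the index needs to be bounded. The coefficients are restricted to a ball, and the same $n$ observations are used at every stage. Their main theorem states asymptotic normality whenever $k/n\to0$ and $nk^{-m}\to0$, where $m$ is the smoothness of the links.

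The condition $k/n\to0$ is much weaker than the theory of series estimation would suggest. Many terms can be used when both residuals come from one linear projection (Donald and Newey, 1994; Cattaneo, Jansson and Newey, 2018). In general, however, reusing the sample creates a bias of order $k/n$, which calls for $k=o(\sqrt n)$ (Newey and Robins, 2018; Cattaneo, Jansson and Ma, 2019). Here the two fits have different indices and different loss functions, so there is no common projection.

Several other works study this bias or avoid it. Chernozhukov et al.\ (2018) split the sample, and Chen, Syrgkanis and Austern (2022) replace splitting by a stability condition. Both require consistent first stages. Hu and Simchi-Levi (2026), building on Gu (2026), obtain minimax rates in terms of the approximation error and complexity of bounded learners. The work closest to our question is McGrath and Mukherjee (2022), who determine how wavelet estimators on the unit cube must be tuned, with and without splitting, to estimate an expected conditional covariance. These results do not cover a constrained polynomial fit on an unbounded, estimated index.

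In this article we find a necessary and sufficient condition on $k$ for the estimator of Yu, Zhou and Cai. Under Conditions A1--A5 below, and for divergent $k\le n^{2-\eta}$, it is
\[
nk^{-2m}=O(1)\qquad\mbox{and}\qquad k\log n=o(n).
\]
The reason is that the constrained sieve has far fewer than $k$ degrees of freedom. A Hermite polynomial of degree $k$ oscillates with frequency about $\sqrt k$. The sample resolves this frequency on $[-T,T]$, where $T^2=\log(n^2/k)$. The time--bandwidth principle of Landau and Pollak (1962) then suggests $2T\sqrt k/\pi$ degrees of freedom. We prove that this count, including its constant, gives the bias for normal covariates with distinct indices, nonconstant links and a bounded Lipschitz logit. This yields counterexamples to Theorem 3 of Yu, Zhou and Cai, and shows that its upper limit on $k$ is wrong by exactly one logarithm. We also show that their two consistency theorems fail, so our proof of normality has to work with the fitted values alone.

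Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

\section{Semiparametric regression and inference procedures}
\subsection{Semiparametric regression model}
We observe $n$ independent copies of $(Y,D,X)$, where $Y$ is the outcome, $D\in\{0,1\}$ is the treatment and $X\in\mathbb R^p$, with $p$ fixed. Write $L(t)=e^t/(1+e^t)$. The model is
\begin{equation}\label{model}
\begin{split}
Y&=g_0(X^T\gamma_0)+\alpha\{D-e(X)\}+\epsilon,\\
e(X)&=E[D|X]=L\{f_0(X^T\beta_0)\},
\end{split}
\end{equation}
with unknown unit vectors $\beta_0,\gamma_0$ and unknown links $f_0,g_0$. Put $w(X)=e(X)\{1-e(X)\}$ and $\Psi=E[w(X)]$.

\subsection{Inference procedures}
Let $\phi$ be the standard normal density and $\|g\|_\phi^2=\int g^2\phi$. Let $h_0,h_1,\ldots$ be the orthonormal Hermite polynomials for $\phi$, and $\cP_k=\mbox{span}\{h_0,\ldots,h_{k-1}\}$. Fix $M>0$. The pairs $(\widehat\beta,\widehat f)$ and $(\widehat\gamma,\widehat g)$ minimize, respectively,
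\[
\sum_{i=1}^n\big[\log\{1+e^{f(X_i^T\beta)}\}-D_if(X_i^T\beta)\big]
\quad\mbox{and}\quad
\sum_{i=1}^n\{Y_i-g(X_i^T\gamma)\}^2
\]
over unit vectors and over links in $\cP_k$ of norm at most $M$. Any measurable global minimizers may be used, the first being a function of $(D_i,X_i)_{i\le n}$. With $\widehat e_i=L\{\widehat f(X_i^T\widehat\beta)\}$, define
\begin{equation}\label{est}
\widehat\alpha_n=\frac{\sum_i\{Y_i-\widehat g(X_i^T\widehat\gamma)\}(D_i-\widehat e_i)}{\sum_i(D_i-\widehat e_i)^2}.
\end{equation}
This is the estimator (2.7)--(2.8) of Yu, Zhou and Cai (2022), with their Lagrange term written as a constraint. Normalizing the weight only rescales $M$, and their sign convention for the indices does not affect the fitted values. We use the notation
\[
T=\sqrt{\log(n^2/k)},\qquad N=\frac{2}{\pi}T\sqrt k,\qquad
Z_n=\frac1{n\Psi}\sum_{i=1}^n\{D_i-e(X_i)\}\epsilon_i .
\]

\section{Asymptotic properties}
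We use the following conditions, in which $c$ and $C$ are positive constants.
\begin{itemize}
\item[A1] Model (\ref{model}) holds, with $\|f_0\|_\phi<M$ and $\|g_0\|_\phi<M$.
\item[A2] For every unit vector $\theta$, the density of $X^T\theta$ lies between $c\phi$ and $C\phi$.
\item[A3] For an integer $m\ge1$, the links $f_0,g_0$ and their weak derivatives up to order $m$ belong to $L^2(\phi)$.
\item[A4] $E[\epsilon|D,X]=0$, $E[\epsilon^2|D,X]=\sigma^2>0$ and $E[\exp(\epsilon^2/C)|D,X]\le2$.
\item[A5] $|f_0(x)|\le C(1+|x|)$ for all $x$.
\end{itemize}

\begin{remark}
Condition A2 holds if the density of $X$ is within constant factors of the $N(0,I_p)$ density. Condition A3 allows unbounded links. Under A4, $\sqrt nZ_n\to_dN(0,\sigma^2/\Psi)$. Condition A5 covers logistic regression and does not require the propensity score to stay away from zero and one.
\end{remark}

\begin{theorem}\label{t1}
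Let $n^\eta\le k\le n^{2-\eta}$ for some $\eta>0$. Under Conditions A1--A5,
\[
\widehat\alpha_n-\alpha=Z_n+O_p(N/n)+o_p(n^{-1/2}+k^{-m}).
\]
Under A1--A4 alone, the same holds with $N\log n$ in place of $N$.
\end{theorem}
The proof is in Appendix A.3. The next theorem, proved in Appendix A.4, identifies the term of order $N/n$.

\begin{theorem}\label{t2}
Let $n^\eta\le k\le n^{2-\eta}$ and assume A1--A4. Suppose that $X\sim N(0,I_p)$, that $\beta_0\ne\pm\gamma_0$, that neither link is constant, and that $f_0$ is bounded and Lipschitz. Then
\[
\widehat\alpha_n-\alpha=Z_n-\alpha\,\frac{\Psi_n}{\Psi}\,\frac Nn+o_p\Big(\frac Nn+n^{-1/2}+k^{-m}\Big),
\]
where $\Psi_n=(2T)^{-1}\int_{-T}^TE[w(X)|X^T\gamma_0=x]\,dx$. The sequence $\Psi_n$ is bounded away from zero, and $\Psi_n=\Psi$ if $\beta_0^T\gamma_0=0$.
\end{theorem}

\begin{theorem}\label{t3}
Fix $p\ge2$, $m\ge1$ and $M>0$. Let $k\to\infty$ with $k\le n^{2-\eta}$ for some $\eta>0$. The convergence $\sqrt n(\widehat\alpha_n-\alpha)\to_dN(0,\sigma^2/\Psi)$ holds for every distribution satisfying A1--A5 if and only if
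\begin{equation}\label{range}
nk^{-2m}=O(1)\qquad\mbox{and}\qquad k\log n=o(n).
\end{equation}
If (\ref{range}) fails, the convergence fails for one fixed distribution with normal covariates, normal errors and bounded $f_0$.
\end{theorem}
The proof is in Appendix A.5.

\begin{theorem}\label{t4}
Assume A1--A5, $k\le n$ and $nk^{-m}=O(1)$. With probability tending to one, $\|\widehat f\|_\phi=\|\widehat g\|_\phi=M$. On this event,
\[
\|\widehat f-f_0\|_\phi\ge M-\|f_0\|_\phi>0,\qquad \|\widehat g-g_0\|_\phi\ge M-\|g_0\|_\phi>0.
\]
\end{theorem}
The proof is in Appendix A.6.

\begin{remark}
For $m=1$, no sequence satisfies both $k/n\to0$ and $nk^{-m}\to0$. Theorem \ref{t3} shows that every $k$ with $\sqrt n\lesssim k\ll n/\log n$ can then be used. Note also that the leading bias in Theorem \ref{t2} does not depend on the fixed radius $M$.
\end{remark}

\section{Examples}
In the three examples, $X\sim N(0,I_p)$, the error is standard normal and independent of $(D,X)$, and $M>1$.

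{\it Example I:}\quad Let $f_0(x)=g_0(x)=x$, so that A3 holds for every $m$. If $n^\eta\le k=o(n/\log n)$, then $\widehat\alpha_n$ has the same limit law as the estimator that knows both regressions. By Theorem \ref{t4}, both fitted links are nevertheless inconsistent.

{\it Example II:}\quad Let $f_0(x)=\sin x$, $g_0(x)=x$ and $\beta_0^T\gamma_0=0$. If $k\log n/n\to\tau\in(0,\infty)$, Theorem \ref{t2} gives
\[
\sqrt n(\widehat\alpha_n-\alpha)\to_dN\Big(-\frac{2\alpha\sqrt\tau}{\pi},\ \frac1\Psi\Big).
\]
If $\alpha=1$ and $k=\lfloor n/\sqrt{\log n}\rfloor$, then $\sqrt n(\widehat\alpha_n-\alpha)\to_p-\infty$. For large $M$, both choices satisfy Conditions C1--C6 of Yu, Zhou and Cai (2022), with C6 read for unit index vectors. Their Theorems 1--3 therefore fail in this example.

{\it Example III:}\quad Suppose that $k\to\infty$ and $nk^{-2m}$ is unbounded. Appendix A.5 constructs a compactly supported $f_0\in C^m$ from oscillations on disjoint intervals. With a linear $g_0$ and $\alpha=1$, it gives $\sqrt n(\widehat\alpha_n-\alpha)\to_p-\infty$ along a subsequence.

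\section{Concluding remarks}
The norm constraint reduces a Hermite sieve with $k$ terms to about $\sqrt{k\log n}$ degrees of freedom. This is why almost $n$ terms can be used without sample splitting, and why the limit is $n/\log n$ under A1--A5. Our lower bounds concern the estimator (\ref{est}) and are not minimax bounds. For logits of faster than linear growth, Theorem \ref{t1} proves normality only when $k\log^3n=o(n)$ and $nk^{-2m}=O(1)$. We do not know whether the two additional logarithms are needed there.

\appendix
\section{Appendix: proofs}
\subsection{Notation and standard inequalities}
Put $\lambda=\log n$ and $B=4\sqrt{p\lambda}$. Unless stated otherwise, $n^\eta\le k\le n^{2-\eta}$ and $n$ is large. Thus $T\asymp\sqrt\lambda$ and $T\le B/2$. Constants $c,C$ may change from line to line. For vectors, $\|\cdot\|$ and $\ip\cdot\cdot$ are Euclidean, and a subscript $E$ restricts a sum to the index set $E$.

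An event holds {\it typically} if its probability is $1-O(n^{-5})$. Typically $\max_i\|X_i\|\le B$ and $\max_i|\epsilon_i|\le\lambda$. The other concentration bounds below fail with probability $O(e^{-c\lambda^2})$, so they hold simultaneously over polynomially many choices of directions and intervals.

Besides the Hoeffding, Chernoff, Sauer and Vapnik--Chervonenkis inequalities, we use the following results.
\begin{itemize}
\item[(T1)] If $\xi$ has independent centered coordinates with sub-Gaussian norms at most $s$, and $A$ has operator norm at most one and rank at most $d$, then $|\xi^TA\xi-E\xi^TA\xi|\le s^2\lambda^2\sqrt d$ except with probability $2e^{-c\lambda^2}$ (Rudelson and Vershynin, 2013).
\item[(T2)] If independent positive semidefinite $r\times r$ matrices have norms at most $s$ and their means sum to $I$, then their sum is at least $I/2$ except with probability $re^{-1/(8s)}$ (Tropp, 2012).
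\item[(T3)] For independent random signs $\varsigma_i$ and 1-Lipschitz $\psi_i$ with $\psi_i(0)=0$, $E\sup_t|\sum\varsigma_i\psi_i(t_i)|\le2E\sup_t|\sum\varsigma_it_i|$ over any bounded set of vectors $t$ (Ledoux and Talagrand, 1991, Theorem 4.12).
\item[(T4)] A convex $s$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $y$ with probability at most $e^{-cy^2/s^2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).
\item[(T5)] On an interval of length $\pi$, a trigonometric polynomial $\tau$ of degree $q\ge2$ satisfies $\max|\tau'|\le2q^2\max|\tau|$ (Videnskii's inequality; Borwein and Erd\'elyi, 1995, Section 5.1).
\end{itemize}

Write $e_i=e(X_i)$, $w_i=w(X_i)$, $W=\mbox{diag}(w_i)$, $v_i=D_i-e_i$ and $u=\alpha v+\epsilon$. The errors of the fitted values are
\[
a_i=\widehat e_i-e_i,\quad b_i=\widehat g(X_i^T\widehat\gamma)-g_0(X_i^T\gamma_0),\quad
\widehat t_i=\widehat f(X_i^T\widehat\beta)-f_0(X_i^T\beta_0).
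\]
From (\ref{est}),
\begin{equation}\label{dec}
\widehat\alpha_n-\alpha=\frac{\ip\epsilon v-\ip\epsilon a-\ip bv+\ip ab+\alpha(\ip av-\|a\|^2)}{\|v-a\|^2}.
\end{equation}
Conditioning on the treatments and covariates gives $\ip\epsilon a=O_p(\|a\|)$.

Let $R_i(t)=\log(1-e_i+e_ie^t)-e_it$. Then $a_i=R_i'(\widehat t_i)$, and $\widehat t$ and $b$ maximize
\[
S_1(t)=\ip vt-\sum_iR_i(t_i)\qquad\mbox{and}\qquad S_2(t)=\ip ut-\tfrac12\|t\|^2
\]
over their feasible sets. We have $R_i''\le1/4$ and $|R_i'''|\le R_i''$, the self-concordance property used by Bach (2010). Hence $R_i'(t)^2\le R_i(t)/2$ and $R_i(t)\ge w_i(e^{-|t|}-1+|t|)$. The convex conjugate of the last bracket is $\sum_{j\ge2}|s|^j/\{j(j-1)\}$ for $|s|\le1$. Therefore
\begin{equation}\label{fen}
w_ist\le R_i(t)+\tfrac12(1+|s|)w_is^2\qquad(|s|\le1,\ t\in\mathbb R).
\end{equation}

Let $f_k,g_k$ be the projections of $f_0,g_0$ on $\cP_k$. Both are feasible. By A3 the Hermite coefficients of each link satisfy $\sum j^mc_j^2<\infty$, so
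\[
\Delta:=n(\|f_0-f_k\|_\phi^2+\|g_0-g_k\|_\phi^2)=o(nk^{-m}).
\]
The error vectors of $(\beta_0,f_k)$ and $(\gamma_0,g_k)$ depend only on the covariates and have squared norms $O_p(\Delta)$. Consequently
\begin{equation}\label{basic}
S_1(\widehat t)\ge-O_p(\Delta+1),\qquad S_2(b)\ge-O_p(\Delta+1).
\end{equation}

\subsection{The local dimension of the sieve}
Let $K(x,y)=\sum_{j<k}h_j(x)h_j(y)$. Define the probability measure $\nu_x(dy)=K(x,y)^2\phi(y)\,dy/K(x,x)$.

\begin{lemma}\label{herm}
(a) For every $k\ge1$ and $g\in\cP_k$,
\[
|g(x+iy)|\le\|g\|_\phi\sqrt k\,\exp\{x^2/2+(\sqrt k+|x|+|y|)|y|\}.
\]
(b) Uniformly in $|x|\le B$, $\phi(x)K(x,x)=\{1+o(1)\}\sqrt k/\pi$.\\
(c) Uniformly in $|x|\le T$, $\nu_x\{y:|y-x|>k^{-1/4}\}\to0$.
\end{lemma}

\pf Let $U_j=(h_j,h_{j-1})$. Then $\|U_j(0)\|\le1$, $h_j'=\sqrt jh_{j-1}$ and $h_{j-1}'=zh_{j-1}-\sqrt jh_j$. On the real line $(\|U_j\|^2)'=2xh_{j-1}^2$, so $\|U_j(x)\|\le e^{x^2/2}$. In the complex plane $\|U_j'\|\le(\sqrt j+|z|)\|U_j\|$. Integrating vertically and applying the Cauchy--Schwarz inequality proves (a).

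The Christoffel--Darboux formula is
\[
(x-y)K(x,y)=\sqrt k\{h_k(x)h_{k-1}(y)-h_{k-1}(x)h_k(y)\}.
\]
It gives $K(x,x)=k\|U_k\|^2-\sqrt k\,xh_kh_{k-1}$ and $\{\phi(x)K(x,x)\}'=-\sqrt k\,\phi h_kh_{k-1}$. On $[-B,B]$ we thus have $K(x,x)\sim k\|U_k\|^2$, and the logarithmic derivative of $\phi(x)K(x,x)$ is $O(k^{-1/2})$. Since $h_{2j}(0)^2=\binom{2j}j4^{-j}\sim(\pi j)^{-1/2}$, (b) follows.

The same formula and (b) give $K(x,y)^2\phi(x)\phi(y)\le C(x-y)^{-2}$ on $[-B,B]^2$. So the set in (c) has mass $O(k^{-1/4})$ within $[-B,B]$. Also $\int(x-y)^2\nu_x(dy)=k\|U_k(x)\|^2/K(x,x)\le2$, so the mass outside $[-B,B]$ is at most $8/B^2$.\eop

Divide the line into {\it blocks} $[j\ell,(j+1)\ell)$ of length $\ell=\lambda^4/\sqrt k$.

\begin{lemma}\label{local}
There is a space $\cT$ of real trigonometric polynomials, with period larger than $\ell$ and dimension $r=\{1+o(1)\}\ell\sqrt k/\pi$, such that the following holds on each block $I$ meeting $[-B,B]$. Every $g\in\cP_k$ with $\|g\|_\phi\le n$ is uniformly within $e^{-c\lambda^2}$ of an element of $\cT$. Moreover,
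\begin{equation}\label{nik}
\sup_I\tau^2\le Cr^2\ell^{-1}\int_I\tau^2\qquad(\tau\in\cT).
\end{equation}
\end{lemma}

\pf Put $\delta=\lambda^3/\sqrt k$ and $\Omega=\sqrt k(1+1/\lambda)$. Let $\cT$ consist of the trigonometric polynomials with period $\ell+2\delta$ and frequencies in $[-\Omega,\Omega]$. Its dimension is as stated.

Enlarge $I$ by $\delta$ on each side, and let $\chi$ be the convolution of the indicator of this interval with the $N(0,\delta^2/\lambda^2)$ density. Then $\chi$ is entire and $|\chi(x\pm i\delta)|\le e^{\lambda^2/2}\chi(x)$. By Lemma \ref{herm}(a) and the normal tail bound, the periodization of $g\chi$ differs from $g$ on $I$ by at most $e^{-c\lambda^2}$.

Shift the contour of integration by $\pm i\delta$. Lemma \ref{herm}(a) then bounds the Fourier transform of $g\chi$ at $\omega$ by
\[
n^C\exp\{\lambda^2/2-(|\omega|-\sqrt k)\delta\}=n^C\exp\{-\lambda^2/2-(|\omega|-\Omega)\delta\}.
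\]
By Poisson summation, deleting the frequencies outside $[-\Omega,\Omega]$ changes the periodization by at most $e^{-c\lambda^2}$.

Finally, $I$ is longer than half a period. By (T5), $|\tau|$ is at least half of $\sup_I|\tau|$ on a subinterval of length $c\ell/r^2$. This gives (\ref{nik}).\eop

Let $\cN$ be an $n^{-A}$-net of the unit sphere, of polynomial size, that contains $\beta_0$ and $\gamma_0$. For $\theta\in\cN$, let $V_\theta$ be the space of vectors $(\tau(X_i^T\theta))_{i\le n}$, where $\tau$ agrees with some element of $\cT$ on each block meeting $[-B,B]$ and vanishes elsewhere. Then $\dim V_\theta\le CN$.

By Lemma \ref{herm}(a), the polynomials in Lemma \ref{local} and their derivatives are bounded by $n^C$ on $[-B,B]$. The true links obey such a bound by A3. For a large constant $A$, we may therefore replace each fitted index by its nearest net point $\theta$, and each vector of polynomial values by its approximation in $V_\theta$. This changes every quantity below by $o(1)$, and we do so without further comment.

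\subsection{Proof of Theorem \ref{t1}}
The first lemma is the usual discretization and Hellinger affinity argument for likelihood ratios.

\begin{lemma}\label{crude}
Condition on the covariates. Let $|E|\le s$, and let $\mathcal A\subset\mathbb R^E$ be an affine space of dimension at most $d$, where $\lambda^4\le d\le s$. Except with probability $O(e^{-c\lambda^2})$, all $t\in\mathcal A$ satisfy
\begin{align}
S_{1,E}(t)+\tfrac12\|R'(t)\|_E^2&\le Cd\log(2s/d),\label{c1}\\
|\ip v{R'(t)}_E|-\tfrac14\|R'(t)\|_E^2&\le Cd\log(2s/d),\label{c2}\\
S_{2,E}(t)+\tfrac14\|t\|_E^2\le Cd,\qquad|\ip vt_E|&\le C\sqrt d\,\|t\|_E,\label{c3}
\end{align}
where $R'(t)=(R_i'(t_i))_i$.
\end{lemma}

\pf Applying (T1) to the projection on the span of $\mathcal A$ gives (\ref{c3}).

Put $G=\lceil s/d\rceil+1$ and $p_i=e_i+R_i'(t_i)$. When $(j-1)/G\le p_i<j/G$, set $q_i=j/(G+1)$. The vector $q$ is determined by at most $sG$ affine inequalities in $t$. By Sauer's lemma, the logarithm of the number of possible vectors $q$ is at most $Cd\log(2s/d)$. Also $|p_i-q_i|\le1/G$, and both $p_i/q_i$ and $(1-p_i)/(1-q_i)$ are at most $1+1/G$.

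Now $S_{1,E}(t)$ is the Bernoulli log likelihood ratio of $(p_i)$ against $(e_i)$. It is therefore at most $S^q+d$, where $S^q$ is the corresponding log ratio for $q$. For fixed $q$,
\[
Ee^{S^q/2}\le e^{-\|q-e\|_E^2/2},\qquad Ee^{\pm\ip v{q-e}_E}\le e^{\|q-e\|_E^2/8}.
\]
Markov's inequality and a union bound give (\ref{c1}) and (\ref{c2}), because $\sum_E|p_i-q_i|\le d$.\eop

Apply the lemma to the whole sample, with $d=CN$, for each $\theta\in\cN$. With (\ref{basic}) we obtain
\begin{equation}\label{first}
\|b\|^2+|\ip bv|=O_p(N+\Delta),\qquad\|a\|^2+|\ip av|=O_p(N\lambda+\Delta).
\end{equation}
In particular $\|v-a\|^2/n\to_p\Psi$. Substitution in (\ref{dec}) proves the assertion under A1--A4.

Now assume A5. We remove the factor $\lambda$ by using Lemma \ref{crude} only in the tails. Put
\[
Q=\lambda\exp\Big\{\sup_{|x|\le B}|f_0(x)|\Big\},\qquad T_1=(T^2-200\log Q)^{1/2}.
\]
Then $\log Q=O(\sqrt\lambda)$, $T-T_1=O(1)$ and $w_i\ge1/Q$. Every fixed power of $Q$ is $n^{o(1)}$.

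A {\it core block} is a block contained in $[-T_1,T_1]$. For $\theta\in\cN$, let $\cC=\cC_\theta$ be the set of $i$ such that $X_i^T\theta$ is in a core block, and let $\cO$ be its complement. We have $n\phi(T)\asymp\sqrt k$ and $n\phi(T_1)\asymp\sqrt kQ^{100}$. So typically $|\cO|\le C\sqrt kQ^{100}$, and at most $C\sqrt k$ observations have $|X_i^T\theta|>T$. The restriction of $V_\theta$ to $\cO$ then has dimension at most $C\sqrt k$. Hence
\begin{equation}\label{outer}
\mbox{(\ref{c1})--(\ref{c3}) hold on $\cO$ with $d\asymp\sqrt k$ and $\log(2s/d)=O(\log Q)$.}
\end{equation}

Let $V_\theta^\circ$ be the subspace of $V_\theta$ supported on $\cC$. Let $P_\theta$ and $\Pi_\theta$ be the orthogonal projections on $V_\theta^\circ$ and $W^{1/2}V_\theta^\circ$. Both are block diagonal. A core block $I$ has expected count $n_I\ge Q^{100}$, and typically contains at most $2n_I$ observations. By A2, (\ref{nik}) and (T2), typically
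\[
\sum_{i:X_i^T\theta\in I}\tau(X_i^T\theta)^2\ge cn_Ir^{-2}\sup_I\tau^2\qquad(\tau\in\cT).
\]
So each block of either projection has trace $r$, and
\begin{equation}\label{lev}
\mbox{tr}\,P_\theta=\mbox{tr}\,\Pi_\theta=\{1+o(1)\}N,\qquad
|(P_\theta)_{ij}|,\ |(\Pi_\theta)_{ij}|\le Q^{10}/n_I
\end{equation}
for observations $i,j$ in block $I$.

In the next two lemmas we condition on covariates with these properties. Write $R(t)=\sum_\cC R_i(t_i)$ and $\|t\|_W^2=\sum_\cC w_it_i^2$. Let $\mu$ be either the zero vector or $(f_0(X_i^T\beta_0))_i$.

\begin{lemma}\label{core}
Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$ and variance at most $w_i$. Put $z=W^{-1/2}\Pi_\theta W^{-1/2}\xi$. Then $\xi-Wz$ is orthogonal to $V_\theta^\circ$. Except with probability $O(e^{-c\lambda^2})$, we have $\|z\|_\infty\le Q^{-30}$, $\|z\|_W^2\le\{1+o(1)\}N$, and for all $t\in V_\theta-\mu$,
\begin{equation}\label{cert}
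|\ip{\xi-Wz}t_\cC|\le R(t)/Q+Q^{15},\qquad|\ip\xi t_\cC|\le\tfrac23R(t)+2N.
\end{equation}
\end{lemma}

\pf Orthogonality follows from the definition of $z$. The two bounds on $z$ follow from (\ref{lev}), Hoeffding's inequality and (T1).

Restrict all vectors to $\cC$, and let $t^*$ minimize $\|\cdot\|_W$ over $V_\theta-\mu$. By (\ref{lev}) and $\|\mu\|_\infty\le\log Q$, we have $\|t^*\|_\infty\le Q^{11}$. Every $t\in V_\theta-\mu$ satisfies
\[
\ip{Wt^*}t=\|t^*\|_W^2,\qquad\ip{\xi-Wz}t=\ip\xi{t^*}.
\]
Summing (\ref{fen}) with $s=t_i^*/(2Q^{11})$ gives $\|t^*\|_W^2\le4Q^{11}R(t)$. Since $t^*$ depends only on the covariates, Hoeffding's inequality gives
\[
|\ip\xi{t^*}|\le\lambda\|t^*\|\le2Q^7R(t)^{1/2}\le R(t)/Q+Q^{15}.
\]
The second bound in (\ref{cert}) follows from the first and (\ref{fen}) with $s=\pm2z_i$.\eop

\begin{lemma}\label{contr}
Let $\psi_i$ be fixed 1-Lipschitz functions with $\psi_i^2\le CR_i$, and let $N\le\rho\le n$. Except with probability $e^{-c\rho}$,
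\[
\sup\Big\{\Big|\sum_\cC v_i\psi_i(t_i)\Big|:t\in V_\theta-\mu,\ R(t)\le\rho\Big\}\le C\rho.
\]
\end{lemma}

\pf By symmetrization and (T3), the mean of the supremum is at most $4E\sup_t|\sum_\cC\varsigma_iv_it_i|$. Apply Lemma \ref{core} with $\xi_i=\varsigma_iv_i$, and use $\sum_\cC|t_i|\le Q\rho+n$ on its exceptional event. The mean is then $O(\rho)$. The supremum is a convex $C\sqrt\rho$-Lipschitz function of $v$, so (T4) completes the proof.\eop

Take $\theta$ to be the net point for $\widehat\beta$. By (\ref{outer}) and (\ref{cert}),
\[
S_1(\widehat t)\le2N+C\sqrt k\log Q-\tfrac13R(\widehat t)-\tfrac12\|a\|_\cO^2.
\]
Since $\sqrt k\log Q=O(N)$, (\ref{basic}) gives $R(\widehat t)+\|a\|_\cO^2=O_p(N+\Delta)$. Thus $\|a\|^2=O_p(N+\Delta)$. Apply Lemma \ref{contr} with $\psi_i=R_i'$ and $\rho$ a large multiple of $N+\Delta$, and use (\ref{c2}) on $\cO$. This gives $\ip av=O_p(N+\Delta)$. Theorem \ref{t1} follows from (\ref{dec}).\eop

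\subsection{Proof of Theorem \ref{t2}}
Along a subsequence with $N=o(nk^{-m})$, the claim follows from Theorem \ref{t1}. We may therefore assume $nk^{-m}=O(N)$, so that $\Delta=o(N)$. As $f_0$ is bounded, $w\ge c$, $Q\asymp\lambda$ and $\sqrt k\log Q=o(N)$. The assertions about $\Psi_n$ follow from $w\ge c$ and the independence of orthogonal normal indices.

{\it Step 1: the fitted indices.}\quad Let $(G,\theta_0)$ be $(L\circ f_0,\beta_0)$ or $(L\circ g_0,\gamma_0)$, and put $G_i=G(X_i^T\theta_0)$. For $\theta\in\cN$, order the sample by $X_i^T\theta$ and form disjoint pairs $(i,i')$ of consecutive observations. The Hermite expansion of $G$ gives
\[
E\,\mbox{Var}(G_i|X_i^T\theta)\ge\{1-(\theta^T\theta_0)^2\}\mbox{Var}(G_i).
\]
Apply Hoeffding's inequality first conditionally on the values $X_i^T\theta$, and then to the sum of the conditional variances. Typically,
\[
\sum_{\rm pairs}(G_i-G_{i'})^2\ge cn\{1-(\theta^T\theta_0)^2\}-C\lambda\sqrt n.
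\]
A function $\tau$ that defines an element of $V_\theta$ has $O(N)$ monotone pieces, so $L\circ\tau$ has total variation $O(N)$. At the fitted index, the left side is therefore at most $C(\|a\|^2+\|b\|^2+N)=O_p(N)$. With probability tending to one, the fitted net points are within $1/\lambda$ of $\pm\beta_0$ and $\pm\gamma_0$. Below, $\beta$ and $\gamma$ range over such net points, and $\Pi=\Pi_\beta$, $P=P_\gamma$. All bounds hold uniformly over them.

{\it Step 2: two traces.}\quad Put $w_\gamma(x)=E[w(X)|X^T\gamma=x]$. This function is Lipschitz. On $[-T,T]$ it differs from $w_{\gamma_0}(\pm x)$ by $o(1)$, because $f_0$ is Lipschitz and $T/\lambda\to0$. The matrix $P$ depends only on the values $X_i^T\gamma$, so Hoeffding's inequality gives $\sum P_{ii}\{w_i-w_\gamma(X_i^T\gamma)\}=O(\lambda\sqrt N)$. Each block has trace $r$, and hence $\sum P_{ii}w_i=\Psi_nN+o(N)$. By (T1) and A4, typically
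\begin{equation}\label{quad}
\|Pu\|^2=(\sigma^2+\alpha^2\Psi_n)N+o(N),\qquad\ip{Pu}v=\alpha\Psi_nN+o(N).
\end{equation}

For core blocks $I,J$, let $n_{IJ}$ be the number of observations with $X_i^T\gamma\in I$ and $X_i^T\beta\in J$. Typically $n_{IJ}\le2En_{IJ}+\lambda^2$, so $n_{IJ}^2\le16(En_{IJ})^2+2\lambda^2n_{IJ}$. If $\phi_2$ is the joint density of the two indices, the Cauchy--Schwarz inequality gives
\[
\sum_{I,J}\frac{(En_{IJ})^2}{n_In_J}\le\iint\frac{\phi_2(x,y)^2}{\phi(x)\phi(y)}\,dx\,dy=\frac1{1-(\beta^T\gamma)^2}\le C.
\]
Also $\sum_{I,J}n_{IJ}/(n_In_J)\le CNQ^{-100}$. By (\ref{lev}),
\begin{equation}\label{cross}
\sum_{i,j}|P_{ij}\Pi_{ij}|\le Q^{20}\sum_{I,J}\frac{n_{IJ}^2}{n_In_J}=o(N).
\end{equation}

{\it Step 3: lower bounds for the fitted criteria.}\quad We show that
\begin{equation}\label{gain}
S_1(\widehat t)\ge\tfrac12N-o_p(N),\qquad S_2(b)\ge\tfrac12(\sigma^2+\alpha^2\Psi_n)N-o_p(N).
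\end{equation}
The two cases are treated together. For $S=S_1$, let $x_i=X_i^T\beta_0$, $\xi=v$ and $\omega=L'\circ f_0$. For $S=S_2$, let $x_i=X_i^T\gamma_0$, $\xi=u$ and $\omega\equiv1$. Put $s^2(x)=E[\xi_i^2|x_i=x]$ and
\[
\Gamma=\int_{-T_1}^{T_1}K(x,x)\frac{s^2(x)}{\omega(x)}\phi(x)\,dx.
\]
By Lemma \ref{herm}(b), the leading term in (\ref{gain}) is $\Gamma/2+o(N)$ in each case. Define
\[
\zeta_i=\frac{\xi_i1\{|x_i|\le T_1\}}{\omega(x_i)},\qquad h(y)=\frac1n\sum_iK(y,x_i)\zeta_i,\qquad t_j=h(x_j).
\]
Write $\kappa(x)=K(x,x)/n$ and $t_j=\kappa(x_j)\zeta_j+t_j'$. On $I^*=\{|x|\le T_1+k^{-1/4}\}$, Lemma \ref{herm}(b) gives $\sup\kappa=o(1)$ and $n\int_{I^*}\kappa\phi=O(N)$. By independence, $E\ip\xi t=\Gamma$ and $E\sum_j\kappa(x_j)^2\zeta_j^2=o(N)$. By Lemma \ref{herm}(c),
\[
E\sum_j\omega(x_j)t_j'^2=\frac{n-1}n\int_{-T_1}^{T_1}K(x,x)\frac{s^2(x)}{\omega(x)^2}\Big(\int\omega\,d\nu_x\Big)\phi(x)\,dx=\Gamma+o(N),
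\]
and the terms with $x_j\notin I^*$ contribute $o(N)$.

For $y\in I^*$, expansion of the fourth moment and the bound $K(x,y)^2\le K(x,x)K(y,y)$ give $E[t_j'^4|x_j=y]\le C\kappa(y)^2$. Hence $E\sum_jt_j'^41\{x_j\in I^*\}=o(N)$. These estimates imply $E\sum_j\min(t_j^2,|t_j|^3)=o(N)$. Since $|R_i(y)-w_iy^2/2|\le C\min(y^2,|y|^3)$, we conclude that
\[
ES(t)=\Gamma/2+o(N).
\]

There is a matching upper bound. Typically $\|h\|_\phi\le\sqrt n\max|\zeta_i|\le n$, so Lemma \ref{local} applies to $h$. For $S_1$, the orthogonality in Lemma \ref{core} and (\ref{fen}) with $s=z_i$ bound the core contribution by $N/2+o(N)$. For $S_2$, the core contribution is at most $\|P_{\gamma_0}u\|^2/2$. With (\ref{outer}) and (\ref{quad}), typically $S(t)\le\Gamma/2+\delta_nN$ for some deterministic $\delta_n\downarrow0$.

The variable $\Gamma/2+\delta_nN-S(t)$ has mean $o(N)$. Its negative part has mean $o(1)$, because always $S_1\le Cn$ and $S_2\le\|u\|^2/2$. It is therefore $o_p(N)$.

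Finally, $E\|h\|_\phi^2=O(N/n)\to0$. By A1, the polynomial $f_k+h$, or $g_k+h$, is feasible with probability tending to one. Its error vector is $t+t^0$, where $t^0$ depends only on the covariates and $\|t^0\|^2=o_p(N)$. As $\|t\|^2=O_p(N)$,
\[
|S(t+t^0)-S(t)|\le|\ip\xi{t^0}|+\|t\|\|t^0\|+\|t^0\|^2=o_p(N).
\]
This proves (\ref{gain}).

{\it Step 4: linear approximation of the fits.}\quad On $\cC_\gamma$, the vector $b$ lies in the span of $V_\gamma^\circ$ and one further vector that depends only on the covariates. Let $P^+$ be the projection on this span. By (T1), $\|(P^+-P)u\|=O(\lambda)$ typically. By (\ref{outer}),
\[
S_2(b)\le\tfrac12\|P^+u\|^2-\tfrac12\|b-P^+u\|_\cC^2-\tfrac14\|b\|_\cO^2+C\sqrt k.
\]
Comparison with (\ref{quad}) and (\ref{gain}) yields
\begin{equation}\label{blin}
\|b-Pu\|^2=o_p(N).
\end{equation}

From now on $\cC=\cC_\beta$. Let $z=W^{-1/2}\Pi W^{-1/2}v$ and $H(y)=\min(y^2,|y|)$. Expand $R_i$ around $z_i$, using $R_i(z_i)=w_iz_i^2/2+O(|z_i|^3)$ and $R_i'(z_i)=w_iz_i+O(z_i^2)$. This gives
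\[
w_iz_iy-R_i(y)\le\tfrac12w_iz_i^2-cH(y-z_i)+C|z_i|\{z_i^2+H(y-z_i)\}.
\]
Recall that $\|z\|_\infty=o(1)$ and $R(\widehat t)=O_p(N)$. By (\ref{outer}) and (\ref{cert}),
\[
S_1(\widehat t)\le\tfrac12N-c\sum_\cC H(\widehat t_i-z_i)-\tfrac12\|a\|_\cO^2+o_p(N).
\]
Use (\ref{gain}) and $|R_i'(y)-R_i'(z_i)|\le\min(1,|y-z_i|)$ to obtain
\begin{equation}\label{alin}
H_*:=\sum_\cC H(\widehat t_i-z_i)=o_p(N),\qquad\|a-Wz\|^2=o_p(N).
\end{equation}

{\it Step 5: the terms of (\ref{dec}).}\quad The projections of $v$ on the spaces containing $b-Pu$ have squared norm $O(N)$, as in (\ref{c3}). Hence (\ref{quad}) and (\ref{blin}) give
\[
\ip bv=\alpha\Psi_nN+o_p(N).
\]
Next, (\ref{blin}) and (\ref{alin}) give
\[
\ip ab=\alpha v^TPW^{1/2}\Pi W^{-1/2}v+\ip\epsilon{PWz}+o_p(N).
\]
The conditional mean of the quadratic form is $o(N)$ by (\ref{cross}), and its fluctuation is $o(N)$ by (T1). The second term is $O(\lambda\sqrt N)$ by A4. Thus $\ip ab=o_p(N)$.

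It remains to show that $\ip av-\|a\|^2=o_p(N)$. By (\ref{outer}) and (\ref{alin}), $\ip av_\cO=o_p(N)$. Fix $\delta\in(0,1)$, let $[y]$ be $y$ truncated to $[-\delta,\delta]$, and put $\psi_i(y)=\{R_i'([y])-w_i[y]\}/\delta$. These functions satisfy Lemma \ref{contr} with constants free of $\delta$. Moreover,
\[
\sum_\cC|a_i-w_i\widehat t_i-\delta\psi_i(\widehat t_i)|\le\sum_\cC|\widehat t_i|1\{|\widehat t_i|>\delta\}\le C\delta^{-1}H_*.
\]
Letting $n\to\infty$ and then $\delta\to0$ gives $\ip av=\ip{Wv}{\widehat t}_\cC+o_p(N)$.

Let $z'$ be the vector in Lemma \ref{core} for $\xi=Wv$. Since $z\in V_\beta^\circ$, that lemma gives
\[
|\ip{Wv}{\widehat t-z}_\cC|\le|\ip{Wz'}{\widehat t-z}_\cC|+o_p(N)\le\|z'\|H_*^{1/2}+H_*+o_p(N)=o_p(N).
\]
Therefore $\ip av-\|a\|^2=\ip{Wv}z-\|Wz\|^2+o_p(N)$. For each net point, both quadratic forms on the right have conditional mean $\mbox{tr}(\Pi W)$. By (T1) their difference is $o_p(N)$. Substitution in (\ref{dec}) proves the theorem.\eop

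\subsection{Proof of Theorem \ref{t3}}
If $nk^{-2m}=O(1)$, then $k\ge cn^{1/(2m)}$, $k^{-m}=O(n^{-1/2})$ and $N^2\asymp k\lambda$. Theorem \ref{t1} proves sufficiency of (\ref{range}). If only the second condition in (\ref{range}) fails, apply Theorem \ref{t2} to Example II with $\alpha=1$, scaling the links to satisfy A1. The shift $N/\sqrt n$ does not tend to zero, so the stated limit fails.

Now suppose that $nk^{-2m}\to\infty$ along a subsequence. There $k\le\sqrt n$ eventually, and $d_n=\lceil7(\sqrt k+\lambda)\rceil$ satisfies $\sqrt n\,d_n^{-2m}\to\infty$. Take $X\sim N(0,I_p)$, independent standard normal errors, $\alpha=1$ and $g_0(x)=Mx/2$.

Let $\chi_j$ be smooth, supported in $(2^{-j},2^{1-j})$, and equal to one on the middle half $I_j$ of that interval. Choose $c_j>0$ so that $c_j\omega^{-m}\chi_j(x)\sin(\omega x)$ has $C^m$ norm at most $2^{-j}\min(1,M/2)$ for every $\omega\ge1$. Put
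\[
\omega_j=2^{j+6}d_{n_j},\qquad A_j=c_j\omega_j^{-m},\qquad f_0(x)=\sum_{j\ge1}A_j\chi_j(x)\sin(\omega_jx).
\]
Here $n_1<n_2<\cdots$ are taken from the subsequence, so large that $2^{-j}A_j^2\sqrt{n_j}\ge j$ and $2^{-j}\ge n_j^{-1/10}$. Conditions A1--A5 hold. Let $n=n_j$ and $d=d_n$.

By Lemma \ref{herm}(a), $|\widehat f|\le C\sqrt ke^{6\sqrt k}$ on the complex circle of radius 6. So $\widehat f$ is within $n^{-2}$ of its Taylor polynomial of degree $d$ on $[-2,2]$. For any polynomial $q$ of degree at most $d$ and any unit $\theta$, consider the set
\[
\{x:\|x\|\le2,\ x^T\beta_0\in I_j,\ |f_0(x^T\beta_0)|\ge A_j/2,\ q(x^T\theta)f_0(x^T\beta_0)\le0\}.
\]
The interval $I_j$ contains at least $4d$ periods of the sine. On a line parallel to $\beta_0$, the function $q(x^T\theta)$ changes sign in at most $d$ of them. On one third of each remaining period, the last two inequalities in the display hold. Integrating over the lines within distance one of the origin shows that the set has probability at least $c2^{-j}$.

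For fixed $\theta$, these sets form a class of VC dimension $O(d)$. Uniformly over $q$ and over a polynomial net of directions, their empirical frequencies are typically within $\lambda\sqrt{d/n}=o(2^{-j})$ of their probabilities. Since $A_j\ge n^{-1/4}$, each observation in the set associated with the fit has $|a_i|\ge cA_j$. Thus typically
\[
\|a\|^2\ge c2^{-j}nA_j^2\ge cj\sqrt n.
\]

The sieve is contained in the one with $\lceil\sqrt n\rceil$ terms. Apply Lemma \ref{crude} to the spaces $V_\theta$ of that larger sieve, which have dimension $O(n^{1/4}\sqrt\lambda)$. As $g_0$ is feasible, $S_2(b)\ge0$. We obtain $\|b\|^2+|\ip bv|=o_p(\sqrt n)$ and $|\ip av|\le\|a\|^2/4+o_p(\sqrt n)$. Also $|\ip ab|\le\|a\|^2/4+\|b\|^2$. The numerator of (\ref{dec}) is therefore at most $O_p(\sqrt n)-\|a\|^2/2$, and the denominator lies in $(0,n]$. Hence $\sqrt n(\widehat\alpha_n-\alpha)\to_p-\infty$ along $(n_j)$.\eop

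\subsection{Proof of Theorem \ref{t4}}
Here $\Delta=o(1)$, so (\ref{first}) gives $\|a\|^2+\|b\|^2=O_p(N\lambda)$. Divide $[0,1]$ into $J=\lfloor k^{2/3}\rfloor$ equal intervals $I_j$ with midpoints $y_j$, and put $\psi_j(x)=\exp\{-\lambda^2J^2(x-y_j)^2\}$.

We use Bernstein's approximation theorem (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by $s$ inside the ellipse with foci $\pm B$ and sum of semi-axes $\varrho B$, then it is within $2s\varrho^{-d}/(\varrho-1)$ of a polynomial of degree $d$ on $[-B,B]$. On the ellipse with minor semi-axis $1/(\lambda J)$ we have $|\psi_j|\le3$. So $\psi_j$ is within $e^{-c\lambda^2}$ of $\cP_k$ on $[-B,B]$. Also $\psi_j\le e^{-\lambda^2/4}$ outside $I_j$.

For $\theta\in\cN$, the $J$ vectors $((\psi_j1_{I_j})(X_i^T\theta))_i$ have disjoint supports. By A2 and $J\le n^{2/3}$, typically each has norm at least one. Let $F_\theta$ be the projection on their span. The conditional variances of $u_i$ and $v_i$ are at least $c/Q$. By (T1), typically
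\[
\min\{\|F_\theta u\|^2,\|F_\theta v\|^2\}\ge cJ/Q-C\lambda^2\sqrt J\gg N\lambda\qquad(\theta\in\cN).
\]

If $\|\widehat g\|_\phi<M$, the first-order conditions make $u-b$ orthogonal to $(q(X_i^T\widehat\gamma))_i$ for every $q\in\cP_k$. At the nearest net point this gives $\|F_\theta u\|\le\|b\|+o(1)$, an event whose probability tends to zero. If $\|\widehat f\|_\phi<M$, the logistic score equations give $\|F_\theta v\|\le\|a\|+o(1)$ in the same way. So both constraints are active with probability tending to one. The triangle inequality gives the remaining assertions.\eop

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bach, F. (2010). Self-concordant analysis for logistic regression. {\it Electronic Journal of Statistics}, 4, 384--414.
\item Borwein, P. and Erd\'elyi, T. (1995). {\it Polynomials and Polynomial Inequalities}. Springer.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
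\item Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. {\it Review of Economic Studies}, 86, 1095--1122.
\item Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. {\it Econometric Theory}, 34, 277--301.
\item Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. {\it Advances in Neural Information Processing Systems}, 35.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econometrics Journal}, 21, C1--C68.
\item Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. {\it Journal of Multivariate Analysis}, 50, 30--40.
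\item Dong, C., Gao, J. and Peng, B. (2019). Series estimation for single-index models under constraints. {\it Australian \& New Zealand Journal of Statistics}, 61, 299--335.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Landau, H. J. and Pollak, H. O. (1962). Prolate spheroidal wave functions, Fourier analysis and uncertainty III. {\it Bell System Technical Journal}, 41, 1295--1336.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
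\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. {\it Econometrica}, 56, 931--954.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electronic Communications in Probability}, 18(82), 1--9.
\item Trefethen, L. N. (2013). {\it Approximation Theory and Approximation Practice}. SIAM.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Foundations of Computational Mathematics}, 12, 389--434.
\item Yu, J., Zhou, H. and Cai, J. (2022). Semiparametric estimation of average treatment effect with sieve method. arXiv preprint.
\end{list}

\end{document}
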